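# A Short Proof of the Worst-Case Bound for Sequential Subspace Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the complexity bound stated by Narkiss and Zibulevsky for Sequential Subspace Optimization (SESOP). Let the objective be convex, with an $L$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. If every step minimizes exactly over a subspace containing the current gradient and the two Nemirovski directions, the error after $N+1$ steps is at most $LR^2/(N+2)^2$. This implies the stated bound $LR^2/N^2$, including its constant, which the original argument misses by a factor of two.

The bound can also be deduced from the known analysis of the optimized gradient method. Our proof needs neither the potential function nor the auxiliary iterates of that analysis. It consists of one estimate for the tail sums of squared gradient norms, followed by one weighted sum.

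## 1 Introduction

Our subject is the problem

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x),\tag{1}$$

where $f$ is convex and its gradient $\mathbf g$ is $L$-Lipschitz. The SESOP method of Narkiss and Zibulevsky [9] solves (1) by a succession of exact minimizations over small subspaces. Their Theorem 1 states that, when these subspaces contain the three directions of Section 2.1,

$$f(\mathbf x_{N+1})-f(\mathbf x^*)\le \frac{LR^2}{N^2},\tag{2}$$

where $\mathbf x^*$ is a minimizer and $\|\mathbf x_0-\mathbf x^*\|\le R$.

### 1.1 Nemirovski's argument and the optimized gradient method

The proof in [9] follows Nemirovski [10]. Each gradient is orthogonal both to the total displacement and to a weighted sum of the earlier gradients, and this controls a weighted sum of the errors.

That proof does not quite reach (2). In its equations (34)–(36), the maximum of $s-s^2/(2LR^2)$ is taken to be $LR^2/4$, whereas it is $LR^2/2$. The corrected conclusion is $2LR^2/(N+2)^2$. Later treatments of SESOP carry this factor of two [5, Theorem 2], [8, Proposition 3.2], as does the analysis of a normalized variant [13, Theorem 2.1]. Appendix A shows that the inequalities used in [9] cannot give (2), however they are combined.

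The missing factor is the one that the optimized gradient method (OGM) of Drori–Teboulle [4] and Kim–Fessler [6] gains over Nesterov's method. Using semidefinite programming duality, Drori and Taylor [3] extended the OGM bound to all methods satisfying a certain orthogonality condition. SESOP satisfies this condition, so (2) follows from their work. The simplest route to (2) that we know in the literature is the potential function proof of their result by d'Aspremont, Scieur and Taylor [1, Theorem B.1]. See also [12] for the potential analysis of OGM.

### 1.2 Summing before weighting

Both earlier arguments attach weights to one-step inequalities and then keep track of the intermediate errors. We eliminate those errors before any weight appears.

To do so, we add the standard inequality for smooth convex functions along the path

$$\mathbf x^*,\ \mathbf x_k,\ \mathbf x_{k+1},\ \dots,\ \mathbf x_{N+1}.$$

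The function values telescope, and all linear terms but the first vanish. Consecutive gradients are orthogonal, so the squared gradient norm at each interior point is counted twice. This supplies the missing factor of two. Nemirovski's weights then turn the resulting tail sums into the squared length of his weighted gradient sum, and the theorem follows.

Section 2 recalls the algorithm and contains the entire proof. Section 3 compares it with the potential function proof and identifies the borrowed ingredients. Section 4 concludes.

## 2 The SESOP algorithm

Throughout, $\mathbf g_k=\mathbf g(\mathbf x_k)$ and $\epsilon_k=f(\mathbf x_k)-f(\mathbf x^*)$.

### 2.1 Subspace structure

At iteration $k\ge0$, the search space $S_k$ is any linear subspace containing the **current gradient** $\mathbf g_k$ and the **Nemirovski directions**

$$\mathbf x_k-\mathbf x_0,\qquad \mathbf d_k=\sum_{i=0}^k w_i\mathbf g_i,\tag{3}$$

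where

$$w_0=1,\qquad w_k=\tfrac12+\sqrt{\tfrac14+w_{k-1}^2}\quad(k\ge1).\tag{4}$$

Any further directions are allowed.

### 2.2 Algorithm summary

Starting from $\mathbf x_0$, the method chooses

$$\mathbf x_{k+1}\in\operatorname*{argmin}_{\mathbf x\in\mathbf x_k+S_k}f(\mathbf x),\qquad k=0,1,\dots\tag{5}$$

As in [9], this definition presupposes that the minima are attained. The minimizers need not be unique.

### 2.3 Complexity analysis

**Theorem 1** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with an $L$-Lipschitz gradient, $L>0$. Let $\mathbf x^*$ be a minimizer with $\|\mathbf x_0-\mathbf x^*\|\le R$. Suppose that the iterates satisfy (5), and that each $S_k$ contains $\mathbf g_k$ and the directions (3), (4). Then for every $N\ge0$,*

$$\epsilon_{N+1}\le\frac{LR^2}{4w_N^2}\le\frac{LR^2}{(N+2)^2}.\tag{6}$$

*In particular, (2) holds for every $N\ge1$.*

**Proof of Theorem 1** By (4), $w_k=w_k^2-w_{k-1}^2$ and $w_k\ge w_{k-1}+\frac12$. Hence

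$$w_0+\dots+w_k=w_k^2,\qquad w_k\ge\frac{k+2}{2}.\tag{7}$$

Optimality in (5) gives $\mathbf g_{k+1}\perp S_k$. Since $S_k$ contains the step $\mathbf x_{k+1}-\mathbf x_k$ as well as $\mathbf x_k-\mathbf x_0$,

$$\mathbf g_{k+1}\ \perp\ \mathbf g_k,\quad \mathbf d_k,\quad \mathbf x_{k+1}-\mathbf x_k,\quad \mathbf x_{k+1}-\mathbf x_0.\tag{8}$$

We need two propositions. The first is classical [11, Theorem 2.1.5], and we include its usual proof.

**Proposition 1** *For $f$ as in Theorem 1 and all $\mathbf x,\mathbf y$,*

$$f(\mathbf x)-f(\mathbf y)+\frac{\|\mathbf g(\mathbf x)-\mathbf g(\mathbf y)\|^2}{2L}\le\langle\mathbf g(\mathbf x),\mathbf x-\mathbf y\rangle.\tag{9}$$

**Proof of proposition** For every $\mathbf v$,

$$f(\mathbf x)+\langle\mathbf g(\mathbf x),\mathbf y+\mathbf v-\mathbf x\rangle\le f(\mathbf y+\mathbf v)\le f(\mathbf y)+\langle\mathbf g(\mathbf y),\mathbf v\rangle+\frac L2\|\mathbf v\|^2.$$

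The left inequality is convexity. The right one follows by integrating $\langle\mathbf g(\mathbf y+t\mathbf v)-\mathbf g(\mathbf y),\mathbf v\rangle\le Lt\|\mathbf v\|^2$ over $t\in[0,1]$. Take $\mathbf v=(\mathbf g(\mathbf x)-\mathbf g(\mathbf y))/L$. ■

**Proposition 2** *In the setting of Theorem 1, for $0\le k\le N$,*

$$\epsilon_{N+1}+\frac1L\sum_{j=k}^N\|\mathbf g_j\|^2\le\langle\mathbf g_k,\mathbf x_0-\mathbf x^*\rangle.\tag{10}$$

**Proof of proposition** Apply (9) to the pairs $(\mathbf x_k,\mathbf x^*)$ and $(\mathbf x_{j+1},\mathbf x_j)$. By (8) and $\mathbf g(\mathbf x^*)=0$, this gives

$$\epsilon_k+\frac{\|\mathbf g_k\|^2}{2L}\le\langle\mathbf g_k,\mathbf x_0-\mathbf x^*\rangle,\tag{11}$$

$$\epsilon_{j+1}-\epsilon_j+\frac{\|\mathbf g_j\|^2+\|\mathbf g_{j+1}\|^2}{2L}\le0.\tag{12}$$

Add (12) for $j=k,\dots,N$ to (11), and discard the term $\|\mathbf g_{N+1}\|^2/(2L)$. ■

To finish, multiply (10) by $w_k$ and sum over $k=0,\dots,N$. By (7), the error $\epsilon_{N+1}$ receives total weight $w_N^2$, and $\|\mathbf g_j\|^2/L$ receives total weight $w_0+\dots+w_j=w_j^2$. Since $\mathbf g_{j+1}\perp\mathbf d_j$, Pythagoras' theorem gives $\sum_{j=0}^N w_j^2\|\mathbf g_j\|^2=\|\mathbf d_N\|^2$. Therefore

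$$w_N^2\,\epsilon_{N+1}+\frac{\|\mathbf d_N\|^2}{L}\ \le\ \langle\mathbf d_N,\mathbf x_0-\mathbf x^*\rangle\ \le\ R\|\mathbf d_N\|\ \le\ \frac{\|\mathbf d_N\|^2}{L}+\frac{LR^2}{4}.\tag{13}$$

Cancel $\|\mathbf d_N\|^2/L$ and use (7) to obtain (6). ■

## 3 Comparison with the potential function proof

In our notation, the argument of [1, Theorem B.1] has four stages.

1. Introduce the auxiliary iterates $\mathbf z_{k+1}=\mathbf x_0-\frac2L\mathbf d_k$, and combine (8) into the single condition
$$\Big\langle\mathbf g_k,\ \mathbf x_k-\big(1-\tfrac1{w_k}\big)\big(\mathbf x_{k-1}-\tfrac1L\mathbf g_{k-1}\big)-\tfrac1{w_k}\mathbf z_k\Big\rangle\le0.$$
2. Supply the potential
$$\Phi_k=2w_k^2\Big(\epsilon_k-\frac{\|\mathbf g_k\|^2}{2L}\Big)+\frac L2\|\mathbf z_{k+1}-\mathbf x^*\|^2.$$
3. Verify that a weighted sum of this condition and two instances of (9) rearranges into $\Phi_k\le\Phi_{k-1}$.
4. Pass from $\Phi_N$ to $\epsilon_{N+1}$ by a separate closing estimate.

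Section 2.3 uses no auxiliary iterates and no potential, and it treats the last step like all the others. The relations (8) remove the cross terms at once, so there is no quadratic identity to verify. The weights enter only in the final sum.

The ingredients are borrowed. The directions (3) and the use of Pythagoras' theorem come from [10], [9]. The choice of pairs in (11) and (12) goes back to [4], and it is applied to subspace searches in [3]. When our two sums are expanded, these inequalities carry the multipliers $w_k$ and $w_j^2$, as in the OGM analysis [6], [3], [1]. Our contribution is to organize the proof around the weight-free estimate (10), which we have not seen stated elsewhere.

The two remarks below show that the shorter argument also recovers the exact OGM constant and allows other weights. Theorem 1 does not depend on them.

**The exact OGM constant** If no term is discarded, (10) holds with $h=\epsilon_{N+1}+\|\mathbf g_{N+1}\|^2/(2L)$ in place of $\epsilon_{N+1}$. By (11), it then also holds for $k=N+1$, with an empty sum. Include this case in the weighted sum with weight $t>0$. Since $\mathbf g_{N+1}\perp\mathbf d_N$, (13) becomes

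$$(w_N^2+t)h+\frac{\|\mathbf d_N\|^2}{L}\le R\|\mathbf d_N+t\mathbf g_{N+1}\|\le\frac{\|\mathbf d_N\|^2+t^2\|\mathbf g_{N+1}\|^2}{L}+\frac{LR^2}{4}.$$

All gradient terms cancel when $w_N^2+t=2t^2$. With $\theta=2t$ we obtain, under the assumptions of Theorem 1,

$$\epsilon_{N+1}\le\frac{LR^2}{2\theta^2},\qquad\theta=\frac{1+\sqrt{1+8w_N^2}}{2}.$$

This is the bound of [3], [1]. It equals the minimax error of deterministic first-order methods with $N+1$ oracle calls in sufficiently high dimension [2].

**Other weights** Suppose that $\mathbf d_k$ is formed with arbitrary positive weights $a_k$. Put $A_k=a_0+\dots+a_k$, and let $c$ satisfy $a_k^2\le cA_k$ for $k\le N$. Conditions of this type are used for OGM in [7]. Proposition 2 is unaffected, and the weighted sum gives

$$A_N\epsilon_{N+1}\le R\|\mathbf d_N\|-\frac{\|\mathbf d_N\|^2}{cL}\le\frac{cLR^2}{4}.$$

For $a_k=k+1$ we may take $c=2(N+1)/(N+2)$, which again yields $\epsilon_{N+1}\le LR^2/(N+2)^2$.

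## 4 Conclusions

For smooth convex objectives and exact subspace minimization, the bound stated in [9] holds with its stated constant. It follows from the tail estimate (10) by one weighted sum. The factor of two is recovered by using (9) together with the orthogonality of consecutive gradients, which SESOP enforces but the original proof does not use.

## Appendix

## A The original inequalities do not imply (2)

For $L=1$ and $\mathbf r=\mathbf x_0-\mathbf x^*$, the proof in [9] rests on $\|\mathbf r\|\le R$ and on the relations

$$\epsilon_k-\epsilon_{k+1}\ge\tfrac12\|\mathbf g_k\|^2,\qquad\epsilon_k\le\langle\mathbf g_k,\mathbf r\rangle,\qquad\mathbf g_k\perp\mathbf d_{k-1}\qquad(0\le k\le N),\tag{14}$$

where $\mathbf d_{-1}=0$. We exhibit numbers and vectors that satisfy (14) and violate (2) for large $N$.

Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_N$ and set

$$\epsilon_0=1,\qquad\epsilon_{k+1}=\Big(1-\frac1{2w_k}\Big)\epsilon_k,\qquad\mathbf g_k=\sqrt{\frac{\epsilon_k}{w_k}}\,\mathbf e_k,\qquad\mathbf r=\mathbf d_N,\qquad R=\|\mathbf r\|.$$

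Then (14) holds, with equality in both inequalities, and $R^2=\sum_{k=0}^N w_k\epsilon_k$. With $w_{-1}=0$, the recursion gives

$$w_k^2\epsilon_{k+1}-w_{k-1}^2\epsilon_k=\tfrac12w_k\epsilon_k.$$

Summing over $k$ yields $\epsilon_{N+1}=R^2/(2w_N^2)$. By (4), $w_k-w_{k-1}\to\frac12$, so $N^2\epsilon_{N+1}/R^2\to2$.

These data do not come from a run of SESOP on a convex function with a 1-Lipschitz gradient, since they violate (6). They show that any proof of (2) needs information beyond (14).

## References

[1] A. d'Aspremont, D. Scieur, and A. Taylor, *Acceleration methods*, Foundations and Trends in Optimization, 5 (2021), pp. 1–245. arXiv:2101.09545.

[2] Y. Drori, *The exact information-based complexity of smooth convex minimization*, Journal of Complexity, 39 (2017), pp. 1–16.

[3] Y. Drori and A. B. Taylor, *Efficient first-order methods for convex minimization: a constructive approach*, Mathematical Programming, 184 (2020), pp. 183–220. arXiv:1803.05676.

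[4] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Mathematical Programming, 145 (2014), pp. 451–482.

[5] S. Guminov, A. Gasnikov, and I. Kuruzov, *Accelerated methods for $\alpha$-weakly-quasi-convex problems*, arXiv:1710.00797.

[6] D. Kim and J. A. Fessler, *Optimized first-order methods for smooth convex minimization*, Mathematical Programming, 159 (2016), pp. 81–107.

[7] D. Kim and J. A. Fessler, *Generalizing the optimized gradient method for smooth convex minimization*, SIAM Journal on Optimization, 28 (2018), pp. 1920–1950.

[8] I. Kuruzov, I. Dorofeev, and A. Gasnikov, *Forgetting matters: when subspace optimization accelerates without the strong convexity parameter*, arXiv:2611.00727, 2026.

[9] G. Narkiss and M. Zibulevsky, *Sequential subspace optimization method for large-scale unconstrained problems*, CCIT Report 559, Technion, Haifa, 2005.

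[10] A. Nemirovski, *Orth-method for smooth convex optimization* (in Russian), Izvestia AN SSSR, Ser. Tekhnicheskaya Kibernetika, 2 (1982).

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.

[12] C. Park, J. Park, and E. K. Ryu, *Factor-$\sqrt2$ acceleration of accelerated gradient methods*, arXiv:2102.07366.

[13] P. Richtárik and A. Mahran, *Near-optimal smooth convex optimization with a comparison oracle*, arXiv:2611.29533, 2026.
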